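# Exact Margin Bounds for Ordered Weighted Pairwise Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

Usunier, Buffoni and Gallinari (2009) bounded the generalization error of an ordered weighted average (OWA) of pairwise errors by its empirical margin version plus a covering number term. That term ignores the OWA weights, and it is infinite for linear functions in infinite dimension. We determine how the weights affect the uniform margin bound. For linear score functions, we find the worst-case gap up to absolute constants, for every non-increasing weight vector and every list length, from the $1/\sqrt m$ regime to the $1/m$ regime. The gap is governed by a single rank of the list. For instance, averaging the $k$ largest of $n$ losses costs a factor $\ln(en/k)$ in complexity, where the available bounds pay $n/k$ or a power of $\ln(mn)$. For arbitrary classes we prove an entropy bound that contains the original theorem up to a constant, and we show that it too is attained for every weight vector.

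## 1. Introduction

We study the generalization error of score functions trained to be accurate at the top of a ranked list. In the approach of Usunier et al. (2009), a relevant document is compared with $n$ irrelevant ones. The $n$ pairwise errors are sorted and summed with non-increasing weights $\alpha_1,\dots,\alpha_n$ (Yager, 1988). Their Theorem 4 states that, with probability $1-\delta$ over $m$ training lists, every $h$ in a class $\mathcal H$ satisfies

$$R(h)\le \hat R^\gamma(h)+\sqrt{\frac{\ln(\mathcal N(\mathcal H,\gamma/2)/\delta)}{2m}}. \tag{1}$$

Here $R$ is the OWA risk, $\hat R^\gamma$ is its empirical version at margin $\gamma$, and $\mathcal N$ is a covering number for the supremum norm.

Later results for linear functions are of three kinds. Euclidean contraction gives a gap of order $\|\boldsymbol\alpha\|_2\sqrt{n/(\gamma^2m)}$ (Chapelle & Wu, 2010; Maurer, 2016). Empirical $\ell_\infty$ covers give $1/\sqrt{\gamma^2m}$ times powers of $\ln(mn)$, whatever the weights (Tewari & Chaudhuri, 2015; Lei et al., 2019). Finally, a tight bound is known for $n=1$, where there are no weights to choose (Larsen & Schalburg, 2025a).

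In this paper we give a tight bound for all weights. In the form of (1), for unit-norm linear functions on the unit ball of $\ell_2$, with $\gamma\le1/4$ and $m\ge16/\gamma^2$, it reads

$$\sup_\mu\ \mathbb E\sup_h\big(R(h)-\hat R^\gamma(h)\big)\ \asymp\ \max_{1\le j\le n}\ (\alpha_1+\dots+\alpha_j)\,\min\Big\{1,\sqrt{\frac{\ln(en/j)}{\gamma^2m}}\Big\},$$

where $\mu$ ranges over data distributions. We obtain the corresponding formula when $\hat R^\gamma$ is multiplied by any factor between 1 and 2, which yields fast rates. For classes described only by their entropy, the maximum over ranks is replaced by an integral, and this difference is unavoidable.

Section 2 sets up the framework, and Section 3 proves the chaining inequality behind our upper bounds. The error bounds are in Section 4 and the matching lower bounds in Section 5. Section 6 evaluates them on common weights, and Section 7 discusses related work.

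## 2. Framework

### 2.1. Notations and definitions

We keep the setting of (1). The class $\mathcal H$ consists of real-valued functions on a space $\mathcal Z$ of pairs. The lists $S=(\mathbf z_1,\dots,\mathbf z_m)$ are drawn independently from an arbitrary distribution $\mu$ on $\mathcal Z^n$, so the pairs within a list may be dependent. The margin $\gamma>0$ is fixed, and suprema are assumed measurable. The symbols $\lesssim$, $\gtrsim$, $\asymp$ hide absolute constants, $C$ is an absolute constant, and $[t]_+=\max(t,0)$.

The weights satisfy $\alpha_1\ge\dots\ge\alpha_n\ge0$ and sum to 1. Let $\Phi(j)=\alpha_1+\dots+\alpha_j$, and let $\varphi:[0,1]\to[0,1]$ interpolate linearly the values $\varphi(j/n)=\Phi(j)$, $0\le j\le n$. It is concave and non-decreasing. Its inverse $u(\varepsilon)=\min\{u:\varphi(u)\ge\varepsilon\}$ therefore satisfies $u(\varepsilon)\le\varepsilon$. The OWA of the margin errors is

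$$\ell_h^\gamma(\mathbf z)=\Phi\big(\#\{j:h(z_j)\le\gamma\}\big).$$

We put $R(h)=\mathbb E_{\mathbf z\sim\mu}\,\ell^0_h(\mathbf z)$ and $\hat R^\gamma(h)=\frac1m\sum_i\ell_h^\gamma(\mathbf z_i)$. For $\lambda\in[0,1]$, the *gap* is

$$G_\lambda=\sup_{h\in\mathcal H}\big(R(h)-(1+\lambda)\hat R^\gamma(h)\big)\le1 .$$

Inequality (1) concerns $G_0$, while $G_1$ controls the functions with small training loss. Rates are expressed through

$$\psi_\lambda(t)=\min\{1,\sqrt t,\ t/\lambda\},$$

where the last entry is dropped if $\lambda=0$. This function is concave, non-decreasing and zero at 0. It is thus subadditive, and $\psi_\lambda(ct)\le c\,\psi_\lambda(t)$ for $c\ge1$. Since $\psi_\lambda(t)\le r<1$ forces $t\le r(r+\lambda)$, we also have

$$\varepsilon\,\psi_\lambda(t)\le\nu<\varepsilon\quad\Longrightarrow\quad\frac{\varepsilon^2\,t}{\nu+\lambda\varepsilon}\le\nu\qquad(\nu>0). \tag{2}$$

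### 2.2. Complexity measures

Throughout, $Q$ denotes a finitely supported distribution on $\mathcal Z$.

**Definition 1 (separators).** *A set $A\subset\mathcal Z$ is a $p$-separator of $h$ under $Q$ if*

$$Q(\{h\le0\}\setminus A)+Q(A\setminus\{h\le\gamma\})\le p.$$

*The number $N_\gamma(\mathcal H,p)$ is the supremum over $Q$ of the least size of a family of sets containing a $p$-separator of every $h\in\mathcal H$.*

If $\|h-g\|_\infty\le\gamma/2$, then $\{g\le\gamma/2\}$ is a $0$-separator of $h$. Hence $N_\gamma(\mathcal H,p)\le\mathcal N(\mathcal H,\gamma/2)$ for all $p$. The next definition lets the cost of a separator depend on $h$.

**Definition 2 (codes).** *A code for $(\mathcal H,Q)$ gives, for each integer $t\ge1$, a countable family $\mathcal A_t$ of sets, lengths $|A|_t$ with $\sum_{A\in\mathcal A_t}e^{-|A|_t}\le1$, and an $e^{-t}$-separator $A_t(h)\in\mathcal A_t$ of each $h$. It has profile $(L_h)$ if each $L_h$ is non-decreasing and $|A_t(h)|_t\le L_h(t)$.*

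**Definition 3 (mistake bound).** *Consider a rule that assigns a function $g_\tau:\mathcal Z\to\mathbb R$ to each finite sequence $\tau$ in $\mathcal Z\times\{\pm1\}$. A sequence corrects towards $h$ if each of its entries $(z,\xi)$ satisfies $\xi(h(z)-g_\tau(z))>\gamma/4$, where $\tau$ is the prefix before that entry. The class has mistake bound $d$ if, for some rule, every sequence that corrects towards a member of $\mathcal H$ has length at most $d$.*

Two classical examples (Novikoff, 1962; Littlestone, 1988) cover the usual score functions.

- *Linear functions* $z\mapsto w\cdot z$, with $\|w\|,\|z\|\le1$ in a Hilbert space, have mistake bound $16/\gamma^2$. Start from $v=0$ and add $\gamma\xi z/4$ at each entry. Each correction lowers $\|w-v\|^2$ by at least $\gamma^2/16$.
- *Convex combinations* of $N$ functions $h_i:\mathcal Z\to[-1,1]$ have mistake bound $32\ln N/\gamma^2$. Start from uniform coefficients, multiply the $i$-th by $e^{\gamma\xi h_i(z)/4}$, and normalize. By Hoeffding's lemma, each correction lowers the relative entropy of the target coefficients with respect to the current ones by at least $\gamma^2/32$.

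## 3. Chaining along the ranks

We cut the loss into dyadic layers. The low layers react to a few misordered pairs and need accurate separators, but they carry little weight. Fix $\lambda\in[0,1]$ and $\nu\in(0,1/4]$, and put $\theta=\nu+\lambda$ and $\kappa=\theta/\nu$. Let $\varepsilon_k=2^{-k}$, and let $K$ be the largest integer with $\varepsilon_K\ge2\nu$. For $1\le k\le K$, define

$$u_k=u(\varepsilon_k),\qquad t_k=\lceil2\ln(\kappa/u_k)\rceil,\qquad \omega_k=\frac{\varepsilon_k^2}{\nu+\lambda\varepsilon_k}.$$

The $t_k$ are non-decreasing, and

$$k\le t_k\le2\ln(e\kappa/u_k),\qquad \varepsilon_k/2\le\omega_k\le\varepsilon_k/\theta,\qquad\omega_{k+1}\le\omega_k/2. \tag{3}$$

**Proposition 1.** *Let $d\ge1$. Suppose that for every $Q$ there is a code whose profile satisfies $L_h(t)\le dt^2$ and $\sum_{k\le K}\omega_kL_h(t_k)\le V$ for all $h$ and $t$. Then, with probability at least $1-\delta$,*

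$$G_\lambda\lesssim\nu+\frac Vm+\frac{d+\ln(1/\delta)}{m\theta}.$$

The sum over layers is taken for each $h$ separately, which will matter for linear functions. The proof also uses the fact that the layers are nested, so that they share a single variance budget.

**Proof.**

*Step 1: symmetrization.* Let $F_h(\mathbf z,1)=\ell_h^0(\mathbf z)$ and $F_h(\mathbf z,-1)=-(1+\lambda)\ell_h^\gamma(\mathbf z)$. With independent uniform signs $\sigma_i$, put

$$W=\sup_h\frac1m\sum_iF_h(\mathbf z_i,\sigma_i).$$

For $\zeta>0$ we have $\mathbb Ee^{\zeta G_\lambda}\le\mathbb Ee^{2\zeta W}$. Indeed, Jensen's inequality replaces $R(h)$ by the mean over an independent sample $(\mathbf z_i')$. Exchanging $\mathbf z_i$ and $\mathbf z_i'$ when $\sigma_i=-1$ turns the $i$-th summand into $F_h(\mathbf z_i',\sigma_i)+F_h(\mathbf z_i,-\sigma_i)$. We then split the supremum and apply the Cauchy–Schwarz inequality.

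We will show that for each fixed $S$ and $x\ge0$, with probability at least $1-e^{-x}$ over $\sigma$,

$$W\le C_0(\nu+V/m+\Delta),\qquad \Delta=\frac{d+x}{m\theta}, \tag{4}$$

where $C_0$ is absolute. This suffices. If $B$ is the right-hand side at $x=0$ and $\zeta=m\theta/(4C_0)$, then (4) gives $\mathbb Ee^{2\zeta(W-B)}\le2$. Markov's inequality then yields $G_\lambda\le2B+\ln(2/\delta)/\zeta$ with probability $1-\delta$.

*Step 2: layers.* Let $Q$ be the empirical distribution of the $mn$ pairs in $S$, and fix a code for it. Define

$$g_k(u)=\min\{1,[\varphi(u)/\varepsilon_k-1]_+\}.$$

Then $g_{k-1}\le g_k$ and $\sum_{k\le K}\varepsilon_kg_k=[\varphi-\varepsilon_K]_+$. The function $g_k$ is non-decreasing and vanishes on $[0,u_k]$. Beyond $u_k$, the slope of $\varphi$ is at most $\varepsilon_k/u_k$ by concavity. So $g_k$ is $(1/u_k)$-Lipschitz.

Operations on vectors of $\mathbb R^m$ are coordinatewise, and $\langle v\rangle$ is the mean of the coordinates of $v$. Given $h$, define $a_k,b_k,y_{k,t}\in[0,1]^m$ by applying $g_k$ to the fraction of the pairs of $\mathbf z_i$ that lie in $\{h\le0\}$, $\{h\le\gamma\}$ and $A_t(h)$ respectively. For $t\ge t_k$,

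$$\langle[a_k-y_{k,t}]_+\rangle+\langle[y_{k,t}-b_k]_+\rangle\le e^{-t}/u_k\le\eta_t,\qquad\eta_t=e^{-t/2}/\kappa. \tag{5}$$

Let $T=\max\{1,\lceil2\ln(1/\theta)\rceil\}$. We have $\eta_{t_k}\le\varepsilon_k/\kappa$, $\eta_T\le\nu$ and $T^4\theta\lesssim1$. Each layer gets a coarse approximation $y_k=y_{k,t_k}$ and a fine one $f_k=y_{k,\max(t_k,T)}$. We set $y_0=0$.

Let $I_\pm$ be the indicator vector of $\{i:\sigma_i=\pm1\}$, and define the slack

$$\beta_k=\langle I_+[f_k-a_k]_+\rangle+\langle I_-[b_k-f_k]_+\rangle .$$

By (5) and $\lambda/\kappa\le\nu$,

$$\langle I_+a_k-I_-b_k\rangle\le\langle\sigma f_k\rangle-\beta_k+\nu,\qquad\lambda\langle I_-b_k\rangle\ge\lambda\langle I_-y_k\rangle-\nu .$$

Since $\varepsilon_K<4\nu$, it follows that

$$\frac1m\sum_iF_h(\mathbf z_i,\sigma_i)\le6\nu+\sum_k\varepsilon_k\big(\langle\sigma f_k\rangle-\beta_k-\lambda\langle I_-y_k\rangle\big). \tag{6}$$

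*Step 3: union bound.* Call $v\in[-1,1]^m$ *$s$-balanced* if $|\langle\sigma v'\rangle|\le\sqrt{2s\langle|v'|\rangle}$ for each $v'\in\{v,[v]_+,[-v]_+\}$. By Hoeffding's inequality, a fixed vector fails this with probability at most $6e^{-ms}$. If $v$ is $s$-balanced, the inequality $\sqrt{2sq}\le q/2+s$ gives

$$\langle v'\rangle\le4\min\{\langle I_+v'\rangle,\langle I_-v'\rangle\}+2s\qquad\text{for }v'=[\pm v]_+ . \tag{7}$$

Put $s_k=(2L_h(t_k)+k+x+3)/m$ and $r_t=6t^2(d+x)/m$. With probability at least $1-e^{-x}$, the following hold for all $h$ and $k$:

- (a) $y_k$ and $y_k-y_{k-1}$ are $s_k$-balanced;
- (b) $y_{k,t}-y_{k-1}$ and $y_{k,t}-y_{k,t'}$ are $r_t$-balanced whenever $t_k\le t'<t$.

To see this, note that each vector is determined by its indices and at most two sets of the code. Test it at the level $s$ for which $ms$ is the sum of the lengths of these sets, plus $x+3$, plus $k$ in case (a) or $t$ in case (b). These levels are at most $s_k$ and $r_t$. For fixed $t$, case (b) has at most $t^2$ choices of indices, because $k\le t_k<t$. By Definition 2, the total failure probability is at most

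$$6e^{-x-3}\Big(2\sum_{k\ge1}e^{-k}+\sum_{t\ge1}t^2e^{-t}\Big)\le e^{-x}.$$

We work on this event and write $r=r_T$, so that $T^2r\lesssim\Delta$. Whether or not $t_k<T$, the vectors $f_k-y_k$ and $f_k-y_{k-1}$ are $(s_k+r)$-balanced.

*Step 4: from fine to coarse.* We claim that

$$\langle\sigma(f_k-y_k)\rangle\le\beta_k/2+C(\nu+\Delta). \tag{8}$$

We may assume $t_k<T$. For $t_k\le t\le T$, inequalities (7) and (5) give

$$\langle|f_k-y_{k,t}|\rangle\le4\langle I_+[f_k-y_{k,t}]_+\rangle+4\langle I_-[y_{k,t}-f_k]_+\rangle+4r\le4(\beta_k+\eta_t+r).$$

Hence $\langle|y_{k,t}-y_{k,t-1}|\rangle\le8(\beta_k+\eta_{t-1}+r)$ for $t_k<t\le T$. Summing (b) over these increments,

$$\langle\sigma(f_k-y_k)\rangle\le4T\sqrt{r(\beta_k+r)}+4\sum_{t\ge1}\sqrt{r_t\eta_{t-1}}.$$

The first term is at most $(\beta_k+r)/2+8T^2r$. The second is $\lesssim\sqrt{\nu\Delta}$, because $r_t\eta_{t-1}=6t^2e^{-(t-1)/2}\nu\Delta$. This proves (8).

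*Step 5: summing the layers.* Let $q_k=\langle|y_k-y_{k-1}|\rangle$. Summation by parts, the bound $\sum_{l\ge k}\varepsilon_l\le2\varepsilon_k$, and (a) give

$$\sum_k\varepsilon_k\langle\sigma y_k\rangle\le\sum_k2\varepsilon_k\sqrt{2s_kq_k}\le\frac18\sum_k(\nu+\lambda\varepsilon_k)q_k+16\sum_k\omega_ks_k. \tag{9}$$

For $k\ge2$, we use (7), then (5) and $b_{k-1}\le b_k$:

$$\begin{aligned}\langle[y_{k-1}-y_k]_+\rangle&\le4\langle I_-[y_{k-1}-f_k]_+\rangle+4\langle I_+[f_k-y_k]_+\rangle+4(s_k+r)\\&\le4(\beta_k+\varepsilon_{k-1}+\varepsilon_k+s_k+r).\end{aligned}$$

Therefore

$$\sum_kq_k=\langle y_K\rangle+2\sum_{k\ge2}\langle[y_{k-1}-y_k]_+\rangle\le13+8\sum_k(\beta_k+s_k+r).$$

Also $q_k\le\langle y_k\rangle+\langle y_{k-1}\rangle$, so (7) gives

$$\sum_k\varepsilon_kq_k\le\frac32\sum_k\varepsilon_k\langle y_k\rangle\le\sum_k\varepsilon_k\big(6\langle I_-y_k\rangle+3s_k\big).$$

We insert both estimates in (9), using $\nu\le\varepsilon_k/2$ and $\varepsilon_k\le2\omega_k$:

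$$\sum_k\varepsilon_k\langle\sigma y_k\rangle\le\sum_k\varepsilon_k\big(\beta_k/2+\lambda\langle I_-y_k\rangle\big)+2\nu+r+18\sum_k\omega_ks_k. \tag{10}$$

By (3), $\sum_k\omega_ks_k\le2V/m+5\Delta$. When (8) and (10) are substituted in (6), the terms in $\beta_k$ and $\langle I_-y_k\rangle$ cancel, and (4) follows. □

## 4. Margin-based error bounds

### 4.1. Arbitrary classes

**Theorem 2.** *Let $\mathcal E:[1,\infty)\to[1,\infty)$ be non-decreasing with $\mathcal E(2t)\le4\mathcal E(t)$, and suppose that $\ln N_\gamma(\mathcal H,e^{-t})\le\mathcal E(t)$ for all integers $t\ge1$. For $\lambda\in[0,1]$ and $\nu\in(0,1]$, put*

$$J_\lambda(\nu)=\nu+\frac1m\int_\nu^1\frac{\varepsilon}{\nu+\lambda\varepsilon}\ \mathcal E\Big(\ln\frac{e(1+\lambda/\nu)}{u(\varepsilon)}\Big)\,d\varepsilon .$$

*For any $\mu$, with probability at least $1-\delta$,*

$$G_\lambda\lesssim J_\lambda(\nu)+\frac{\ln(1/\delta)}{m(\nu+\lambda)} .$$

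*Moreover $\mathbb EG_\lambda\lesssim\inf_\nu J_\lambda(\nu)$.*

Take for $\mathcal E$ the constant $\max\{1,\ln\mathcal N(\mathcal H,\gamma/2)\}$. With $\lambda=0$ and $\nu^2=\min\{1,(\mathcal E+\ln(1/\delta))/m\}$, we recover the rate of (1). With $\lambda=1$, we get the square of that rate.

The theorem also applies when $\mathcal N$ is infinite. View each $h$ as a partial classifier, undefined where $0<h\le\gamma$, and let $v\ge1$ bound the VC dimension of this partial class. The fat-shattering dimension with gap $\gamma$ is such a bound. Alon et al. (2026) prove that, for a uniform distribution on a finite set and $p\le1/2$, there is a family of $p$-separators of size $\exp(Cv\ln^2(1/p))$. Repeating points and passing to the limit extends this to every $Q$, so $\mathcal E(t)=Cvt^2$ is admissible.

**Proof.** The case $\nu>1/4$ is trivial. Otherwise, give length $\mathcal E(t)$ to each member of a smallest family of $e^{-t}$-separators. This code has profile $L_h=\mathcal E$, and $\mathcal E(t)\le4\mathcal E(1)t^2$. By (3),

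$$\omega_k\mathcal E(t_k)\le4\omega_k\,\mathcal E(\ln(e\kappa/u_k)).$$

This is at most 16 times the part of the integral over $[\varepsilon_k/2,\varepsilon_k]\subset[\nu,1]$. The part over $[1/2,1]$ is at least $\mathcal E(1)/(4\theta)$. Proposition 1 with $d=4\mathcal E(1)$ gives the first claim, and integrating the tail gives the second. □

### 4.2. Linear and voting score functions

For $D\in(0,1]$, let $\kappa_0=1+\lambda^2/D$ and

$$\rho_\lambda(D)=\max_{1\le j\le n}\ \Phi(j)\ \psi_\lambda\Big(D\ln\frac{e\,\kappa_0\,n}{j}\Big).$$

**Theorem 3.** *Let $\mathcal H$ have mistake bound $d$, with $1\le d\le m$. For any weights, any $\mu$ and any $\lambda\in[0,1]$, with probability at least $1-\delta$,*

$$\forall h\in\mathcal H,\qquad R(h)\le(1+\lambda)\hat R^\gamma(h)+C\rho_\lambda(d/m)+C\,\psi_\lambda\Big(\frac{\ln(1/\delta)}m\Big).$$

*Moreover $\mathbb EG_\lambda\lesssim\rho_\lambda(d/m)$.*

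Only one rank contributes, because a function has $d$ corrections to spend on all accuracies together. The following proposition makes this precise.

**Proposition 4.** *If $\mathcal H$ has mistake bound $d$, then for every $Q$ there is a code with profile*

$$L_h(t)=4+8\sum_{s=1}^t s\,d_s(h),\qquad\text{where }d_s(h)\ge0\text{ and }\sum_{s\ge1}d_s(h)\le d.$$

**Proof.** Give a sequence $\tau=((z_i,\xi_i))_i$ the weight $\pi(\tau)=\frac12\prod_i(Q(z_i)/4)$. These weights sum to 1. Fix $h$, and put

$$p(\tau)=Q(|h-g_\tau|>\gamma/4),\qquad B_t(h)=\{\tau:p(\tau)\le e^{-t}/2\}.$$

Grow a random sequence from the empty one as follows. While $p(\tau)>0$, draw $z$ from $Q$ conditioned on $|h-g_\tau|>\gamma/4$, and append it with the sign of $h(z)-g_\tau(z)$. This stops within $d$ steps. Let $N_t$ be the first length at which the sequence lies in $B_t(h)$, let $N_0=0$, and set $d_s(h)=\mathbb E(N_s-N_{s-1})$.

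Let $P_t$ be the law of the sequence stopped at $N_t$. It is supported on $B_t(h)$, and on its support

$$\frac{\pi(\tau)}{P_t(\tau)}=\frac12\prod_{i\le N_t}\frac{p(\tau_{<i})}4 .$$

For $N_{s-1}<i\le N_s$, the $i$-th factor is at least $e^{-s}/8\ge e^{-4s}$. Since $\pi(B_t(h))\ge\mathbb E_{P_t}[\pi/P_t]$, Jensen's inequality gives

$$\pi(B_t(h))\ge e^{-l_t(h)},\qquad l_t(h)=\Big\lceil\ln2+4\sum_{s\le t}s\,d_s(h)\Big\rceil .$$

Fix $t$ and $l\ge1$. Among the functions with $l_t(h)=l$, choose a maximal family whose sets $B_t(h)$ are pairwise disjoint. It has at most $e^l$ members. For any $h$ with $l_t(h)=l$, the set $B_t(h)$ meets $B_t(h')$ for some member $h'$. Then $Q(|h-h'|>\gamma/2)\le e^{-t}$, so $\{h'\le\gamma/2\}$ is an $e^{-t}$-separator of $h$. Give this set the length $2l$, keeping the least value if it occurs several times. This defines a code, since $\sum_{l\ge1}e^le^{-2l}<1$, and we have $2l_t(h)\le L_h(t)$. □

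**Proof of Theorem 3.** Write $D=d/m$ and $\rho=\rho_\lambda(D)$. We first check that

$$\varphi(u)\,\psi_\lambda\big(D\ln(e\kappa_0/u)\big)\le2\rho\qquad\text{for all }u\in(0,1]. \tag{11}$$

With $j=\lceil nu\rceil$ and $c=nu/j$, we have $\ln(e\kappa_0/u)\le c^{-1}\ln(e\kappa_0n/j)$. If $j\ge2$, then $c\ge1/2$ and $\varphi(u)\le\Phi(j)$. If $j=1$, then $\varphi(u)=c\,\Phi(1)$. Both cases give (11).

Take $\nu=2\rho+\psi_\lambda(\ln(1/\delta)/m)$. We may assume $\nu\le1/4$. Since $\nu\ge\psi_\lambda(D)$,

$$\kappa=1+\lambda/\nu\le1+\max\{\lambda/\sqrt D,\ \lambda^2/D\}\le2\kappa_0, \tag{12}$$

so $t_k\le4\ln(e\kappa_0/u_k)$. Now (11) at $u_k$ and (2) give $D\omega_kt_k\le4\nu$. With $\varepsilon=1$, (2) also gives $D/\theta\le\nu$ and $\ln(1/\delta)/(m\theta)\le\nu$.

The code of Proposition 4 has $L_h(t)\le12dt^2$. By (3), $s\sum_{k:\,t_k\ge s}\omega_k\le2\max_k\omega_kt_k$ for every $s$. Hence

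$$\sum_k\omega_kL_h(t_k)\le\frac4\theta+8\sum_sd_s(h)\,s\sum_{k:\,t_k\ge s}\omega_k\le\frac4\theta+16\,d\max_k\omega_kt_k\le68\,m\nu .$$

Proposition 1 gives $G_\lambda\lesssim\nu$. The bound in expectation follows by integrating the tail, as $\psi_\lambda(1/m)\le\rho$. □

A simpler, slightly weaker statement summarizes the weights by one number:

$$\Lambda=\max_j\Phi(j)\ln(en/j)\in[1,\ln(en)].$$

By concavity of $\psi_\lambda$,

$$\rho_\lambda(D)\le\psi_\lambda\big(D(\Lambda+\ln\kappa_0)\big). \tag{13}$$

**Corollary 5.** *Under the assumptions of Theorem 3, with probability at least $1-\delta$, every $h\in\mathcal H$ satisfies, with $\hat R=\hat R^\gamma(h)$ and $0\ln(1/0)=0$,*

$$R(h)\le\hat R+C\sqrt{\hat R\ \frac{d\,(\Lambda+\ln(1/\hat R))+\ln(1/\delta)}m}+C\,\frac{d\,(\Lambda+\ln(m/d))+\ln(1/\delta)}m .$$

**Proof.** Let $D=d/m$ and $X=D\Lambda+\ln(1/\delta)/m$. Apply Theorem 3 and (13) to each $\lambda_i=2^i\sqrt D\le1$, $i\ge0$, with failure probability $2^{-i-1}\delta$. For all $h$ and all these $i$,

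$$R(h)-\hat R\lesssim\lambda_i\hat R+(X+Di)/\lambda_i .$$

The last index has $\lambda_i>1/2$ and $i\le\ln(1/D)$, which settles $\hat R=0$. The case $\hat R=1$ is trivial. Otherwise put $X'=X+D\ln(1/\hat R)$.

If no index has $\lambda_i^2\hat R\ge X'$, the last one has $\lambda_i\hat R\le(\hat RX')^{1/2}$ and gives the claim. If some index does, take the first. It is not 0, so $\lambda_i^2\hat R<4X'$. Thus $i\le1+\ln(X'/D)+\ln(1/\hat R)$, whence $Di\le2X'$. The right-hand side is then at most $5(\hat RX')^{1/2}$. □

## 5. Lower bounds

**Theorem 6.** *The following hold for all $n$, all weights and all $\lambda\in[0,1]$.*

1. *Let $\mathcal H$ be the linear functions of norm at most 1 on the unit ball of $\ell_2$. If $\gamma\le1/4$ and $m\ge d=16/\gamma^2$, then $\sup_\mu\mathbb EG_\lambda\asymp\rho_\lambda(d/m)$.*
2. *For every $\gamma>0$ and integer $d\ge1$, there is a class that satisfies the assumption of Theorem 2 with $\mathcal E(t)=5dt$, and for which $\sup_\mu\mathbb EG_\lambda\asymp\inf_\nu J_\lambda(\nu)$ whenever $m\ge d$.*

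In both constructions, a function must err on one of several equally likely lists, and it can choose the one that is least frequent in the sample. We first compute the gain from one such choice.

**Proposition 7.** *Let $N_1,\dots,N_M$ count, in $m$ independent draws, $M$ distinct outcomes of probability $x/m$ each. Put $\Gamma(M,x)=x-(1+\lambda)\,\mathbb E\min_vN_v$.*

1. *If $\lambda^2x\le1/24$, then $\Gamma(2,x)\ge\min\{x,\sqrt x\}/6$.*
2. *If $M\ge e^{27}$ and $M\ln M\le\lambda^2m$, then $\Gamma(M,x)\ge\ln M/(576\lambda)$ for some $x\le\lambda^{-2}\ln M$.*

**Proof.** For the first point, $Y=N_1-N_2$ has $\mathbb EY^2=2x$ and $\mathbb EY^4\le2x(1+6x)$. Hölder's inequality gives $\mathbb E|Y|\ge2x/\sqrt{1+6x}$. So

$$\Gamma(2,x)=\frac{1+\lambda}2\,\mathbb E|Y|-\lambda x\ge\frac{x(1-\lambda\sqrt{6x})}{\sqrt{1+6x}}\ge\frac x{2\sqrt{1+6x}}\ge\frac{\min\{x,\sqrt x\}}6 .$$

For the second point we use two known facts. Multinomial counts are negatively associated, so $\mathbb P(\min_vN_v>y)\le\mathbb P(N_1>y)^M$ (Joag-Dev & Proschan, 1983). Also, $\mathbb P(N_1\le(1-\eta)x)\ge e^{-9\eta^2x}$ whenever $\eta,x/m\in(0,1/2]$ and $\eta^2x\ge3$ (Klein & Young, 2015).

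If $\lambda\le1/24$, take $x=\ln M/(24\lambda)^2$ and $\eta=8\lambda$, so that $9\eta^2x=\ln M$. Then $\min_vN_v\le(1-\eta)x$ with probability at least $1-1/e$. The average $\bar N$ of the counts has variance at most $x/M$, so it falls below $(1-\eta/2)x$ with probability at most $4/(3M)$. Hence $\mathbb E(\bar N-\min_vN_v)\ge\eta x/4=2\lambda x$, and $\Gamma(M,x)\ge\lambda x$.

If $\lambda>1/24$, take $x=(\ln M)/4$. Then $\mathbb P(N_1=0)\ge e^{-2x}=M^{-1/2}$, so $\mathbb P(\min_vN_v>0)\le e^{-\sqrt M}$. By Cauchy–Schwarz, $\mathbb E\min_vN_v\le\sqrt{x^2+x}\,e^{-\sqrt M/2}\le x/4$. Thus $\Gamma(M,x)\ge x/2$. □

**Proof of Theorem 6.** The upper bounds are Theorems 3 and 2.

Given a subclass of $\mathcal H$, a *cell of size $M$ and rank $j$* consists of $M$ lists such that each function has $\ell^0_h=\ell^\gamma_h=\Phi(j)$ on one of them and $\ell^\gamma_h=0$ on the others. Cells are *free* if every choice of one list per cell is realized by some function. Give each list of cell $c$ the probability $x_c/m$, and put the remaining mass on a list with zero margin loss for the whole subclass. Choosing the least frequent list of each free cell shows that

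$$\mathbb EG_\lambda\ge\frac1m\sum_c\Phi(j_c)\,\Gamma(M_c,x_c),\qquad\text{provided }\sum_cM_cx_c\le m. \tag{14}$$

*Point 1.* Let $b=\lfloor1/(8\gamma^2)\rfloor$ and $D=b/m$. Since $d/256\le b\le d$, it suffices to prove a lower bound of order $\rho_\lambda(D)$. Take a basis vector $e_0$ and $b$ disjoint blocks of other basis vectors $e_v$. For each choice of one index $v_i$ per block, put

$$w=\frac1{\sqrt2}\Big(e_0+\frac1{\sqrt b}\sum_ie_{v_i}\Big),\qquad z_v=\frac1{\sqrt2}\Big(\frac{e_0}{\sqrt b}-e_v\Big).$$

These vectors lie in the unit ball. We have $w\cdot z_v=0$ if $v$ is chosen, and $w\cdot z_v=1/(2\sqrt b)>\gamma$ otherwise. Also $w\cdot e_0>\gamma$, so $e_0$ can be used to pad lists to length $n$.

Fix $j$, and let $r=1+\lfloor\log_2(n/j)\rfloor\ge\frac12\ln(en/j)$. Index each block by $\{0,1\}^r$. For each block, position $l\le r$ and bit value, form a list with $j$ copies of every $z_v$ whose $l$-th bit has that value. This uses $2^{r-1}j\le n$ pairs, and it produces $br$ free cells of size 2 and rank $j$. With $x=\min\{1/(2Dr),1/(24\lambda^2)\}$, (14) and Proposition 7 give

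$$\mathbb EG_\lambda\ge\Phi(j)\,Dr\min\{x,\sqrt x\}/6\gtrsim\Phi(j)\,\psi_\lambda\big(D\ln(en/j)\big). \tag{15}$$

By subadditivity of $\psi_\lambda$, it remains to obtain $\psi_\lambda(D\ln\kappa_0)$. If $\kappa_0\le e^{60}$, this follows from (15) with $j=n$. Otherwise take blocks of size $M=\lfloor\lambda/\sqrt D\rfloor\ge e^{27}$. The constant lists $(z_v,\dots,z_v)$ form $b$ free cells of size $M$ and rank $n$. Since $bM\ln M\le\lambda^2m$, Proposition 7 and (14) apply, and

$$\mathbb EG_\lambda\gtrsim D\ln M/\lambda\gtrsim\psi_\lambda(D\ln\kappa_0).$$

*Point 2.* Let $\mathcal Z$ consist of the nodes of $d$ infinite binary trees and one padding point. A function selects one infinite branch in each tree. It equals 0 on these branches and $2\gamma$ elsewhere. No two nodes of one tree are shattered, so the sets $\{h\le0\}$ have VC dimension at most $d$. By Haussler (1995), they have a $p$-cover in $L_1(Q)$ of size at most $e(d+1)(2e/p)^d$. So $\mathcal E(t)=5dt$ is admissible.

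Put $D=d/m$ and $G^*=\sup_\mu\mathbb EG_\lambda$. A finite set of nodes that meets each branch of a tree exactly once can serve as a block, and such sets exist in every size. The constructions of point 1 therefore give $G^*\gtrsim\psi_\lambda(D\ln(e\kappa_0))$.

We now use all ranks together. For $s\ge0$, let $p_s=2^{2-2^{s+1}}$ and $\varphi_s=\varphi(p_s)$. Let $\bar s$ be the last $s$ with $np_s\ge1$, and put $j_s=\lfloor np_s\rfloor$ for $s\le\bar s$. By concavity, $\Phi(j_s)\ge\varphi_s/2$. For each tree, position $l\in[2^s,2^{s+1})$ and bit value, there are $1/p_s$ nodes of depth $2^{s+1}-1$ whose $l$-th bit has that value. Form a list with $j_s$ copies of each. This gives $d2^s$ cells of size 2 and rank $j_s$. The cells of all levels are jointly free, since they read different bits.

For $\nu>0$, define

$$U_s=\frac{D\,2^s\varphi_s^2}{\nu+\lambda\varphi_s},\qquad U=\sum_{s\le\bar s,\ \varphi_s>\nu}U_s .$$

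We claim that $G^*\ge\min\{\nu,U\}/600$. We may assume $U>0$. Use only the levels in this sum, with

$$x_s=\vartheta X_s^2,\qquad\vartheta=\min\{1,\nu/U\},\qquad X_s=\frac{\varphi_s}{5(\nu+\lambda\varphi_s)}\ge\frac1{10}.$$

Then $\lambda^2x_s\le1/25$, and the total mass is $\sum_s2D2^sx_s\le2\vartheta U/(25\nu)\le1$. As $\min\{x_s,\sqrt{x_s}\}\ge\vartheta X_s/10$, (14) gives $G^*\ge\vartheta U/600$, which is the claim.

Choose $\nu=CG^*$, with $C>600$ large enough that $\nu\ge\psi_\lambda(D\ln(e\kappa_0))$. If $\nu\ge1$ we are done, since $J_\lambda(1)=1$. Otherwise the claim gives $U\le\nu$, and we show that $J_\lambda(\nu)\lesssim\nu$.

Split the logarithm in $J_\lambda$ as $\ln(1+\lambda/\nu)+\ln(e/u(\varepsilon))$. By (12) and (2), the first part contributes at most $5D\ln(2\kappa_0)/(\nu+\lambda)\le5\nu$. For $\varepsilon\in(\varphi_{s+1},\varphi_s]$ we have $u(\varepsilon)>p_{s+1}$, so $\ln(e/u(\varepsilon))\le4\cdot2^s$. The second part thus contributes at most $20\sum_{s:\,\varphi_s>\nu}U_s$.

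Levels $s>\bar s$ occur in this sum only if $\varphi_{\bar s}>\nu$. Since $\varphi$ is linear on $[0,1/n]$, they satisfy $\varphi_s\le4^{-(s-\bar s-1)}\varphi_{\bar s}$, and their $U_s$ add up to at most $4U_{\bar s}$. Hence $J_\lambda(\nu)\le6\nu+100U\lesssim G^*$. □

## 6. Examples of weights

**Usual schemes.** The table lists the schemes used in the experiments of Usunier et al. (2009), together with the maximum and power weights. Here $k\in\{1,\dots,n\}$.

| Weights | Order of $\Lambda$ |
|---|---|
| mean | $1$ |
| $\alpha_j\propto j^{-a}$, fixed $0<a<1$ | $1$, with a constant depending on $a$ |
| constant on the top $k$ | $\ln(en/k)$ |
| $\alpha_j\propto2^{-j/k}$ | $\ln(en/k)$ |
| $\alpha_j\propto1/j$ | $\ln(en)$ |
| maximum | $\ln(en)$ |

The second row uses $\Phi(j)\le(j/n)^{1-a}/(1-a)$. The third and fourth use $\Phi(j)\asymp\min\{1,j/k\}$, and the fifth uses $\Phi(\lfloor\sqrt n\rfloor)\ge1/3$. In each row, some $j$ has $\Phi(j)\ge1/3$ and $\ln(en/j)\asymp\Lambda$, so (13) is tight. For linear functions, in the range of Theorem 6, these schemes therefore satisfy

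$$\sup_\mu\mathbb EG_0\asymp\min\Big\{1,\sqrt{\frac\Lambda{\gamma^2m}}\Big\},\qquad\sup_\mu\mathbb EG_1\asymp\min\Big\{1,\frac{\Lambda+\ln(\gamma^2m)}{\gamma^2m}\Big\}.$$

Focusing on a fixed percentage of the list has a cost independent of $n$. The weights $1/j$, which Usunier et al. suggest as a default, have the same worst-case cost as the maximum.

**Entropy does not suffice for Theorem 3.** By Proposition 4, a mistake bound $d$ implies $\ln N_\gamma(\mathcal H,e^{-t})\le12dt$. This is the same order as for the trees of Theorem 6, yet the two gaps can differ by an unbounded factor.

Take $\lambda=1$, a small $D=d/m$, and $L=\ln(e/D)$. Let $\Phi(j)=L/(L+\ln(n/j))$, which is concave for $L\ge2$, and let $\ln n\ge L/\sqrt D$. Then $\Lambda\le L$, so $\rho_1(D)\lesssim DL$. On the other hand, $\ln(e/u(\varepsilon))\ge L(1/\varepsilon-1)$ for $\varepsilon\ge\sqrt D$. Treating $\nu\ge\sqrt D$ and $\nu<\sqrt D$ separately gives $\inf_\nu J_1(\nu)\gtrsim DL^2$.

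## 7. Related work

An OWA of ramp losses is Lipschitz with constant $\|\boldsymbol\alpha\|_2/\gamma$ for the Euclidean norm, and with constant $1/\gamma$ for the supremum norm. This is how the bounds quoted in the introduction apply to it. The Euclidean approach is due to Chapelle and Wu (2010) and Maurer (2016). Lei et al. (2019) used a variant of it to obtain a bound for the top-$k$ SVM that decreases with $k$. The supremum norm approach was developed by Tewari and Chaudhuri (2015), Lei et al. (2019) and Foster and Rakhlin (2019), and for fast rates by Reeve and Kabán (2020).

These works treat general Lipschitz losses, whereas we treat the margin inequality (1). For that inequality, Theorem 3 improves on both approaches. Indeed $\Phi(j)\le\min\{1,\|\boldsymbol\alpha\|_2\sqrt j\}$, so

$$\rho_0(D)^2\le D\min\{n\|\boldsymbol\alpha\|_2^2,\ \ln(en)\}.$$

For top-$k$ weights, the left-hand side is at most $D\ln(en/k)$.

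In binary classification, Grønlund et al. (2020) gave nearly tight margin bounds. Larsen and Schalburg (2025a; 2025b) gave tight ones for halfspaces and for votes over a finite class. At a fixed margin, these two upper bounds are the case $n=1$ of Corollary 5. Høgsgaard (2026) treats votes over VC classes at zero margin loss. Such classes need not have a mistake bound, and we do not recover that result. Our cells of rank $n$ follow the idea of the lower bound of Grønlund et al., and cells of size 2 are the usual device of VC lower bounds.

Several other tools have antecedents. Separators are the approximate disambiguations of Alon et al. (2026), who also chain at a single scale. They align successive covers, where Step 4 pays for their disagreement with the slack $\beta_k$. Keeping a negative term through symmetrization is the offset method (Liang et al., 2015). Covers built from the mistakes of an online learner go back to Ben-David et al. (2009), and fractional versions to Alon et al. (2021). The additions here are the variance budget shared by the layers in Proposition 1, and the mistake budget shared by the accuracies in Proposition 4.

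## 8. Conclusion

We determined the worst-case margin gap of ordered weighted pairwise ranking for every non-increasing weight vector, both for linear functions and for classes with entropy of VC type. The results are exact up to absolute constants, which we did not optimize, so (1) can still be numerically smaller for a class with a small supremum norm cover. The lower bounds concern the expected uniform gap, and a particular learning algorithm may do better.
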